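# Project Report: The Computational Threshold for Spanning the Principal Subspace with Features

Claude

*Autonomous unpublished manuscript*

## 1 Abstract

Lewis, Lin and Aucoin [1] observed that leverage sampling can overlook features lying almost inside the principal subspace, and they proposed an algorithm to find such features. We determine how much any efficient algorithm can gain in this way in the worst case.

Suppose that there are $n$ features and that the $k$th and $(k+1)$st principal variances differ by a factor $n^\gamma$. For small $k$, leverage sampling approximately spans the top $k$ principal components with about $n^{1-\gamma}$ features. We prove that doing so with $n^{1-\gamma-\varepsilon}$ features is NP-hard, even when just $k\le n^\varepsilon$ features span them almost exactly. The proof also shows that sparse linear regression with $p$ variables is NP-hard to approximate within $p^{1-\varepsilon}$. The reduction is deterministic and does not use the PCP theorem.

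## 2 Background

We first fix the distance to be minimized and recall what leverage sampling achieves for it. We then review earlier hardness results and introduce lossless expanders, the main outside tool in our proof.

### 2.1 Notation

The features are the columns $X^{(1)},\dots,X^{(n)}$ of a matrix $X$ with singular values $\sigma_1\ge\sigma_2\ge\cdots$. The matrix $U$ holds its top $k$ left singular vectors. For a set $S$ of features, $\Pi_S$ is the orthogonal projection onto their span. Logarithms are to base 2, and $\mathbb E_p$ is the uniform average over an index $p$.

### 2.2 Grassmannian Background

Define the principal angles $\theta_1,\dots,\theta_k$ by letting their cosines be the singular values of $\Pi_SU$, and put

$$D(S)=\|(I-\Pi_S)U\|_F=\Big(\sum_{i=1}^k\sin^2\theta_i\Big)^{1/2}\le\sqrt k .$$

This is the chordal distance of [1] whenever $S$ spans at least $k$ dimensions. If it spans fewer, each missing dimension counts as a right angle.

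### 2.3 Leverage Sampling

Write $X=U\Sigma V^T+W$, where the first term is the rank $k$ truncated SVD. Leverage sampling draws feature $i$ with probability $\pi_i=\|V_i\|^2/k$, where $V_i$ is row $i$ of $V$. The following bound comes from the standard argument of [2].

**Theorem 2.1** *Let $\rho=\|W\|_F^2/\sigma_k^2$. A leverage sample $S$ of $c\ge40k(k+\rho/\Delta^2)$ draws has $D(S)\le\Delta$ with probability at least $0.8$.*

Proof: Let $G$ and $N$ be the sample averages of $V_i^TV_i/\pi_i$ and $W^{(i)}V_i/\pi_i$. Their means are $I$ and $WV=0$, and

$$\mathbb E\|G-I\|_F^2\le k^2/c,\qquad \mathbb E\|N\|_F^2\le k\|W\|_F^2/c.$$

With probability at least $0.8$, both $\|G^{-1}\|\le2$ and $\|N\|_F^2\le10k\|W\|_F^2/c$. The columns of $U\Sigma G+N$ lie in the sampled span. Hence $D(S)^2\le\|NG^{-1}\Sigma^{-1}\|_F^2\le40k\rho/c$. ∎

If $\sigma_k^2\ge n^\gamma\sigma_{k+1}^2$, then $\rho\le n^{1-\gamma}$. This guarantee does not improve when a handful of features would have been enough.

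### 2.4 Earlier Work

Greedy methods for fitting the principal subspace appear in [3] and [1]. Their guarantees involve data-dependent quantities, such as the residuals met during the run. Column subset selection is NP-hard for reconstruction error [4] and for many other criteria [5]. Those results concern a fixed number of columns.

For a single target vector, sparse approximation is NP-hard [6]. Under quasi-polynomial hardness assumptions, the sparsity cannot be approximated within $2^{\log^{1-\varepsilon}p}$, where $p$ is the number of variables [7, 8]. Foster, Karloff and Thaler [8] allow a large residual, and they obtain a factor $p^{\Omega(1)}$ from a form of the Projection Games Conjecture. The role of the condition number is studied in [9].

Our proof borrows several ideas. Signed combinations of local assignments, and a recursion of doubly logarithmic depth, come from Dinur, Kindler, Raz and Safra [10]. They proved hardness within $p^{c/\log\log p}$ for the closest vector problem. Gluing along triples of planes follows Raz and Safra [11] and Ben-Sasson and Sudan [12].

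We also recall a 2026 announcement by OpenAI of NP-hardness within small polynomial factors for closest vector and binary nearest codeword, using Reed–Solomon power sums in characteristic two. We have not been able to consult it or any follow-up, and we do not use it.

### 2.5 Views and Lossless Families

Consider $\nu$ Boolean variables. A **view** is a subspace $L$ of the linear forms on $\mathbb F_2^\nu$. A **value** of $L$ is a linear map $L\to\mathbb F_2$. An assignment gives a value of every view by evaluation. Values of $L$ and $L'$ **agree** if they have the same restriction to $L\cap L'$.

A **weighting** $\mu$ on $L$ gives each value a real number, of either sign. Its **atoms** are the values of nonzero weight, and its **mass** is the signed sum of the weights. For $N\subseteq L$, the marginal $\mu|_N$ adds the weights of values with the same restriction to $N$. Taking marginals preserves mass and does not increase the $\ell_1$ norm. The **discrepancy** of weightings $\mu$ on $L$ and $\mu'$ on $L'$ is

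$$\big\|\mu|_{L\cap L'}-\mu'|_{L\cap L'}\big\|_1 .$$

A family $(L_p)$ of subviews of $M$ is **$\xi$-lossless up to $2^\kappa$** if every set $Z$ of at most $2^\kappa$ values of $M$ has, on average over $p$, at least $(1-\xi)|Z|$ distinct restrictions to $L_p$. When two such restrictions are composed with independent indices, the result is lossless with the sum of the two parameters.

**Theorem 2.2 (Guruswami, Umans and Vadhan [13])** *Let $s,\ell,\kappa\ge1$ be integers, let $0<\xi\le1/2$, and let $\dim M\le\ell$. There is a family of $q\le(2\ell\kappa/\xi)^{s+1}$ subviews of $M$, each of dimension at most $(1+1/s)\kappa+\log q$, that is $\xi$-lossless up to $2^\kappa$. It can be constructed in time polynomial in $\nu$ and $q$.*

This is a choice of parameters in [13, Theorem 3.3], which states the following. Let $F$ be irreducible of degree $\ell+1$ over $\mathbb F_q$. For a polynomial $f$ of degree at most $\ell$ and $p\in\mathbb F_q$, put

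$$H_p(f)=\big((f^{h^j}\bmod F)(p)\big)_{0\le j<b}.$$

Then $\sum_p|H_p(Z)|\ge(q-\ell(h-1)b)|Z|$ whenever $|Z|\le h^b$.

Let $a$ be the least power of two with $a\ge\ell\kappa/\xi$. Take $h=a^s$, $q=a^{s+1}$ and $b=\lceil\kappa/\log h\rceil$. Since $h$ and $q$ are powers of two, $H_p$ is $\mathbb F_2$-linear, as noted in [14]. Identify values of $M$ with binary coefficient vectors, and let the $p$th subview be spanned by the output bits of $H_p$. The polynomial $F$ can be found deterministically [15].

Order the atoms of a weighting by decreasing absolute weight, with a fixed rule for ties. An atom is **shadowed in $N$** if an earlier atom has the same restriction to $N$. Parts (a) and (b) below are the argument of [16].

**Theorem 2.3** *Let $(L_p)$ be $\xi$-lossless in $M$, and let $\mu$ be a weighting on $M$ with at most $2^\kappa$ atoms. All losslessness is up to $2^\kappa$.*

*(a) The total absolute weight shadowed in $L_p$ averages at most $\xi\|\mu\|_1$.*

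*(b) $\mathbb E_p\|\mu|_{L_p}\|_1\ge(1-2\xi)\|\mu\|_1$.*

*(c) For any view $J$, the family $(L_p+J)$ is $\xi$-lossless in $M+J$.*

*(d) The family $(L_p\otimes\mathbb F_2^d)$ is $d\xi$-lossless in $M\otimes\mathbb F_2^d$.*

#### 2.5.1 Proof of Theorem 2.3

(a) Let $w_1\ge w_2\ge\cdots$ be the absolute weights, followed by zeros. On average at most $\xi i$ of the first $i$ atoms are shadowed. Summation by parts bounds the average shadowed weight by $\sum_i(w_i-w_{i+1})\xi i=\xi\|\mu\|_1$.

(b) Unshadowed atoms have distinct restrictions, so the norm drops by at most twice the shadowed weight.

(c) Partition a set of values by their restrictions to $J$, and apply losslessness to each part.

(d) A value of the tensor product is a list of $d$ values of $M$. Given a set $Z$ of lists, apply (a) to the weighting that counts their $j$th entries. On average at most $\xi|Z|$ lists have a shadowed $j$th entry. Lists with no shadowed entry have distinct restrictions. ∎

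## 3 A New Reduction

### 3.1 Motivation

We will make one candidate feature for each pair of a view and a value. A satisfying assignment of a formula selects one feature per view, and linear equations check that overlapping views agree. The difficulty is that a linear combination of features can mix up to $K$ values of a view, with cancellations.

To undo such a mixture, one needs smaller views that tell its values apart. The usual argument by polynomial evaluation needs more than $K$ of them. Every round of a recursion then multiplies the size by a power of $K$.

A lossless family needs only $\operatorname{poly}(\ell,\log K)$ members for a view of dimension $\ell$. This lets us keep the total number of views below a fixed power of $\nu$, while $K$ is an arbitrarily large power of $\nu$. A budget of $K$ features in total allows at most $K$ values in each view, so no further gap amplification is needed.

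### 3.2 Systems of Views

Fix a 3-CNF formula without repeated clauses and an integer $t\ge13$. By adding unused variables, assume that $\nu$ is a perfect cube and is large in terms of $t$. Put

$$\kappa=\lceil(t+1)\log\nu\rceil,\qquad s=3(t+1).$$

From now on, losslessness is up to $2^\kappa$ unless stated otherwise.

For a clause $c$, let $J(c)$ be the span of its variables. The clause is **visible** in $L$ if $J(c)\subseteq L$. A view of dimension at most $\ell$ contains at most $\ell$ variables, so at most $(2\ell)^3$ clauses are visible in it. A value is **valid** if it satisfies every visible clause.

A **system** is a graph whose vertices are views, with loops allowed and no isolated vertices. Its **size** is its number of edges, and its **width** is the largest dimension of a vertex. A **$(K,\delta)$-solution** gives each vertex $L$ a weighting $\mu_L$ such that:

- $\mu_L$ has at most $K$ atoms, all valid;
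- the mass of $\mu_L$ is within $\delta$ of 1;
- the discrepancy along every edge is at most $\delta$.

**Algorithm 1: Reduction**

1. Let $\Gamma$ be a single loop at the view of all linear forms, and set $\ell=\nu$.
2. While $\ell\ge(20\kappa)^{12}$, replace $\Gamma$ by Cube$(\Gamma,\ell)$ and $\ell$ by $\lfloor\ell^{3/4}\rfloor$.
3. While $\ell\ge(1+3/s)\kappa$, replace $\Gamma$ by Trim$(\Gamma,\ell)$ and $\ell$ by $\lfloor(1-\frac1{8s})\ell\rfloor$.
4. Return $\Gamma$.

**Algorithm 2: Cube$(\Gamma,\ell)$**

1. Put $r=\lceil\ell^{1/3}\rceil$ and $\xi=\ell^{-4}$. Theorem 2.2, with its parameter $s$ set to 1, gives $\xi$-lossless families with at most $4\ell^{12}$ members, each of dimension at most $3\kappa$. Fix one such family $(P_p)$ in $E=\mathbb F_2^r$, whose standard basis is $e_1,\dots,e_r$.

2. For each vertex $M$, choose a view $\widehat M\supseteq M$ of dimension $r^3$ and identify it with $E\otimes E\otimes E$. The **frame** of $M$ consists of
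$$L^1_p=P_p\otimes E\otimes E,\qquad L^2_p=E\otimes P_p\otimes E,\qquad L^3_p=E\otimes E\otimes P_p .$$

3. For $J\subseteq M$ of dimension at most $3\kappa$, write a basis of $J$ in tensor coordinates. Starting from zero vectors, switch on the nonzero coordinates one at a time. Let $J_j$ be the span after $j$ switches, so that $J_0=0$ and $J_u=J$ for some $u\le3\kappa r^3$. The **ladder of $J$ at $M$** consists of all the views
$$N^1_{p,i,j}=(P_p+\langle e_i\rangle)\otimes E\otimes E+J_j,\qquad N^2_{p,i,j}=E\otimes(P_p+\langle e_i\rangle)\otimes E+J_j .$$

4. For each edge $\{M,M'\}$, choose a lossless family in $M\cap M'$ as in step 1. At each of the two endpoints, collect its frame, the ladders of all members of this family, and the ladders of $J(c)$ for all clauses visible there. Join all the collected views into one clique.

5. Return the union of these cliques.

**Algorithm 3: Trim$(\Gamma,\ell)$**

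1. Replace each non-loop edge $\{M,M'\}$ by a path that descends from $M$ to $M\cap M'$ and ascends to $M'$, one dimension at a time.

2. Put $w=\lfloor\ell/(7s)\rfloor$ and $\xi=10^{-4}$. Call a vertex **wide** if its dimension exceeds $\ell-w$.

3. For each wide $M$, take from Theorem 2.2 a family that is $\xi$-lossless up to $2^{\kappa+2w}$. Enlarge its members to subviews $L_p$ of codimension $w$ in $M$. Let $\mathcal N(M)$ consist of the $L_p$, and of the $L_p+J(c)$ for clauses visible in $M$. For every other vertex, let $\mathcal N(M)=\{M\}$.

4. Return the union, over the edges $\{M,I\}$, of the cliques on $\mathcal N(M)\cup\mathcal N(I)$.

In both algorithms, cliques include loops.

## 4 Hardness of Spanning the Principal Subspace

**Theorem 4.1** *Fix rationals $\gamma,\varepsilon>0$ with $\gamma+\varepsilon<1$, and an integer $B\ge1$. Consider inputs $(X,k)$ in which $X$ is centered and has $n$ features, its entries are rationals of $O(\log n)$ bits, every feature has norm between $0.9$ and $1.1$, and*

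$$k\le n^\varepsilon,\qquad \sigma_k^2\ge n^\gamma\sigma_{k+1}^2 .$$

*It is NP-hard to distinguish between the following cases.*

*(a) Some set $S$ of exactly $k$ features has $D(S)\le n^{-B}$.*

*(b) For every set $S$ of at most $n^{1-\gamma-\varepsilon}$ features, at least $k^{1-\varepsilon}$ of the principal angles have cosine at most $n^{-\varepsilon/4}$.*

**Corollary 4.1.1** *On these inputs, leverage sampling reaches $D(S)\le\Delta\le1$ with $O(n^{1-\gamma+\varepsilon}/\Delta^2)$ features, with probability at least $0.8$. Unless $\mathrm P=\mathrm{NP}$, no polynomial-time algorithm always reaches even $D(S)^2\le k^{1-\varepsilon}/4$ with $n^{1-\gamma-\varepsilon}$ features, even when promised that (a) holds. The same is true of bounded-error randomized algorithms unless $\mathrm{NP}\subseteq\mathrm{BPP}$.*

So the exponent $1-\gamma$ reached by leverage sampling is optimal. Theorem 4.1 rests on the following statement about linear equations.

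**Theorem 4.2** *There is an absolute integer $C$ with the following property. For every fixed $t\ge13$, a 3-CNF formula with $\nu$ variables, padded as above, can be converted in polynomial time into a matrix $A$ with entries in $\{0,\pm1\}$. It has at most $\nu^{t+C}$ rows and at most $\nu^{t+C}$ columns. The columns are divided into $g$ possibly empty groups, where $\nu\le g\le\nu^C$.*

*(a) If the formula is satisfiable, one column can be chosen from each group so that the chosen columns sum to zero.*

*(b) If it is not, every real vector $x$ with at most $\nu^t$ nonzero entries satisfies $|\sum_ix_i|\le\nu^C\|Ax\|_1$.*

**Corollary 4.2.1** *Fix $0<\varepsilon<1$ and an integer $B\ge1$. Given a matrix with $p$ columns and a target $y\neq0$, both with polynomially bounded integer entries, it is NP-hard to distinguish between these cases:*

- *$y$ is a sum of at most $p^\varepsilon$ columns;*
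- *every real combination of at most $p^{1-\varepsilon}$ columns is at distance at least $(1-p^{-B})\|y\|$ from $y$.*

#### 4.0.1 Proof of Corollary 4.1.1

The first claim is Theorem 2.1. For the others, case (b) gives $D(S)^2\ge k^{1-\varepsilon}/2$ for large $n$. We could therefore distinguish the cases by running the algorithm within its time bound and computing $D(S)^2$ to within $0.1$. ∎

#### 4.0.2 Proof of Corollary 4.2.1

Take $t\ge\max(13,2C/\varepsilon)$ and $p=\nu^{t+C}$. Then $g\le p^{\varepsilon}$, $\nu^C\le\sqrt p$ and $\nu^t\ge p^{1-\varepsilon}$. Use the columns $(1,p^{B+1}A^{(i)})$, padded with zero columns, and the target $y=(g,0)$.

The satisfiable case is immediate. In the other case, a sparse combination has first coordinate at most $p\|Ax\|_2$ in absolute value. This is at most $p^{-B}$ times its norm. So the projection of $y$ onto the chosen span has norm at most $p^{-B}\|y\|$. ∎

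### 4.1 Proof of Theorem 4.1

**Construction.** Take $A$ from Theorem 4.2, with $t$ chosen below. Put $Q=\nu^{t+C}$ and $R=g^{\lceil1/\varepsilon\rceil}$.

Form the orthogonal sum of $\mathbb R^g$, a line with unit vector $y$, the space containing the columns of $A$, and $\mathbb R^Q$. Let $u_v=e_v-\mathbf 1/g\in\mathbb R^g$ and $z_l=e_l-\mathbf 1/Q\in\mathbb R^Q$. One **block** consists of these features:

- a candidate $u_v+\omega^2y+\omega A^{(i)}$ for each column $i$ of $A$, where $v$ is its group;
- $Q$ copies of each $u_v$;
- the anchors $\tau y+z_l$, for $1\le l\le Q$.

Let $X$ consist of $R$ mutually orthogonal blocks, and let $k=Rg$.

We have $Q\le n\le\nu^{t+C'}$ and $k\le\nu^{C'}$, where $C'\ge C$ depends only on $\varepsilon$. Choose $t\ge\max(13,4C'/\varepsilon)$. Then

$$k,\ \nu^C\le n^{\varepsilon/4},\qquad Q\ge\nu^t\ge n^{1-\varepsilon/4}.$$

Put $\omega=n^{-B-5}$, and let $\tau$ be a power of two with $4n^\gamma\le\tau^2Q\le16n^\gamma$. Then $\tau=o(1)$, every feature has norm $1+o(1)$, and the entries have $O(\log n)$ bits. To center the data, apply the isometry $x\mapsto\frac12(x,-x,x,-x)$, which affects none of the quantities below.

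**The principal subspace.** Let $X_0$ be the matrix obtained by setting $\omega=0$. Since $\sum_lz_l=0$, the matrix $X_0X_0^T$ splits in each block as follows:

- on $\mathbf 1^\perp\subset\mathbb R^g$, its eigenvalues are at least $Q$;
- on $y$, its eigenvalue is $\tau^2Q$;
- all its other eigenvalues are 0 or 1.

So its top $k$ eigenspace $\mathcal U_0$ is the sum of the $R$ copies of $\mathbf 1^\perp\oplus\langle y\rangle$.

We have $\|A\|_F\le n$ and $\|X-X_0\|_F\le\omega n^2$. Weyl's inequality gives $\sigma_k^2\ge n^\gamma\sigma_{k+1}^2$. The singular value gap of $X_0$ is at least 1, so Wedin's theorem [17] gives

$$\|UU^T-\Pi_{\mathcal U_0}\|_F=O(\omega n^2).\tag{1}$$

**Satisfiable formulas.** In every block, select the $g$ candidates given by Theorem 4.2(a). Their sum is $g\omega^2y$, so their span contains $y$. For a unit vector $x\in\mathbf 1^\perp$, their combination with coefficients $x_v$ is within $\omega\|A\|_F$ of $x$. Together with (1), this gives $D(S)=O(\omega n^2)\le n^{-B}$.

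**Unsatisfiable formulas.** Let $|S|\le n^{1-\gamma-\varepsilon}$, which is less than both $\nu^t$ and $Q/2$. Let $f$ be a combination of the selected features of one block, with coefficients $x$ on the candidates and $c$ on the anchors. By Theorem 4.2(b) and Cauchy–Schwarz,

$$\Big|\sum_ix_i\Big|\le n\|Ax\|_2,\qquad \Big\|\sum_lc_lz_l\Big\|^2=\|c\|^2-\frac{(\sum_lc_l)^2}{Q}\ge\frac{\|c\|^2}2 .$$

The vectors $\omega Ax$ and $\sum_lc_lz_l$ are orthogonal components of $f$. Hence

$$|\langle f,y\rangle|\le\omega^2\Big|\sum_ix_i\Big|+\tau\Big|\sum_lc_l\Big|\le\big(\omega n+\tau\sqrt{2|S|}\big)\|f\|=O(n^{-3\varepsilon/8})\|f\|.$$

The blocks are orthogonal, so $\Pi_S$ has norm $O(n^{-3\varepsilon/8})$ on the span of the $R$ copies of $y$. By (1), it has norm at most $n^{-\varepsilon/4}$ on an $R$-dimensional subspace of the principal subspace. Since $R\ge k^{1-\varepsilon}$, the min-max principle gives (b). ∎

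### 4.2 Proof of Theorem 4.2

We state three theorems, combine them, and then prove each one.

Let $0<\eta\le10^{-3}$. Three families $(L^1_p),(L^2_p),(L^3_p)$, each of $q$ subviews of $M$, form an **$\eta$-frame** if the following hold for every ordering of the three families.

**(F1)** The family $(L^1_p)$ is $\eta$-lossless in $M$. For every $p$, the family $(L^1_p\cap L^2_{p'}\cap L^3_{p''})_{p',p''}$ is $\eta$-lossless in $L^1_p$.

**(F2)** Let $a$ be a value of some $L^1_p$. For all $p'$ and $p''$, let $b_{p'}$ be a value of $L^2_{p'}$ and $c_{p''}$ a value of $L^3_{p''}$. Suppose that $a,b_{p'},c_{p''}$ agree pairwise for all but a $12\eta$ fraction of the pairs $(p',p'')$. Then some value of $M$ restricts to $b_{p'}$ for at least 95% of the $p'$, and to $c_{p''}$ for at least 95% of the $p''$.

**Theorem 4.3** *Let $K\ge1$ be an integer with $4K\le2^\kappa$. Suppose that each member $L$ of an $\eta$-frame carries a weighting $\mu_L$ with at most $K$ atoms, and that all pairwise discrepancies are at most $\delta$. Then there is a weighting $\mu$ on $M$ with at most $3K$ atoms such that, in each of the three families, the average of $\|\mu_L-\mu|_L\|_1$ is at most $\delta/\eta$.*

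Say that $\Gamma'$ **simulates $\Gamma$ with loss $\Lambda$** if, whenever $6K\le2^\kappa$ and $\Gamma'$ has a $(K,\delta)$-solution, $\Gamma$ has a $(3K,\Lambda\delta)$-solution. In the next two theorems, $\Gamma$ has width at most $\ell$ and $C_0$ is an absolute constant.

**Theorem 4.4** *If $(20\kappa)^{12}\le\ell\le\nu$, then Cube$(\Gamma,\ell)$ has width at most $\ell^{3/4}$ and simulates $\Gamma$. Both the loss and the factor by which the size grows are at most $\ell^{C_0}$.*

**Theorem 4.5** *If $\ell\ge(1+3/s)\kappa$, then Trim$(\Gamma,\ell)$ is well defined, has width at most $(1-\frac1{8s})\ell$, and simulates $\Gamma$. Both the loss and the factor by which the size grows are at most $\ell^{C_0s}$.*

Algorithm 1 makes $O(\log\log\nu)$ calls to Cube. Their factors multiply to at most

$$\prod_{j\ge0}\nu^{C_0(3/4)^j}=\nu^{4C_0}.$$

It then makes $O(s\log\log\nu)$ calls to Trim. In these calls $\ell$ is polylogarithmic in $\nu$, so their factors multiply to $\nu^{o(1)}$. Thus the final size and the total loss $\Lambda$ are at most $\nu^{4C_0+1}$. **This exponent does not depend on $t$.** The construction takes polynomial time, and each final view has at most $2^{(1+3/s)\kappa}\le4\nu^{t+2}$ values.

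Over all the calls, the number of atoms grows by a polylogarithmic factor. Since $2^\kappa\ge\nu^{t+1}$, a $(\nu^t,\delta)$-solution of the final system gives a solution of the initial system with tolerance $\Lambda\delta$. If the formula is unsatisfiable, the initial view has no valid value. Its weighting then has mass zero, and so

$$\Lambda\delta\ge1.\tag{2}$$

Add the $\nu$ single-variable views to the final system, with loops. This ensures that it has $g\ge\nu$ vertices, and (2) still holds. Give $A$ one group per vertex and one column per valid value. A vector $x$ is then a collection of weightings.

Fix a vertex $L_0$. The rows of $A$ compute:

- for every edge, the entries of the difference of the two marginals on the intersection;
- for every vertex, its mass minus the mass at $L_0$.

A satisfying assignment gives one valid value of each view, and these columns sum to zero. This proves (a).

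For (b), let $x$ have at most $\nu^t$ nonzero entries and mass $m$ at $L_0$. If $m\ne0$, then $x/m$ is a $(\nu^t,\|Ax\|_1/|m|)$-solution. So (2) gives $|m|\le\Lambda\|Ax\|_1$, which also holds when $m=0$. Therefore $|\sum_ix_i|\le(g\Lambda+1)\|Ax\|_1$. A large enough absolute $C$ gives all the stated bounds. ∎

#### 4.2.1 Proof of Theorem 4.3

Among weightings on $M$ with at most $3K+1$ atoms, choose $\mu$ to minimize

$$\Psi(\mu)=\sum_L\|\mu_L-\mu|_L\|_1,$$

where the sum runs over the $3q$ indexed members of the frame. The minimum is attained, because for each of the finitely many supports it is a distance to a finite-dimensional subspace.

**The minimizer has at most $3K$ atoms.** Suppose that it has $3K+1$. Pick an atom $z$ and a member $L$ uniformly at random. By (F1), $z$ shares its restriction to $L$ with another atom with probability at most $2\eta$. The probability that its restriction is unshared and is an atom of $\mu_L$ is less than $1/3$.

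So for some $z$, neither event occurs for more than half of the members. Deleting $z$ lowers those terms of $\Psi$ by $|\mu(z)|$ and raises each other term by at most that much. This contradicts minimality.

**Matching atoms of the residuals.** Let $\lambda^1_p,\lambda^2_p,\lambda^3_p$ be the residuals $\mu_L-\mu|_L$. They have at most $4K$ atoms, and their discrepancies are still at most $\delta$. Let $m$ be the largest of the three family averages of their norms, and order the families so that the first attains it. Suppose for a contradiction that $m>\delta/\eta$.

Fix $(p,p',p'')$ and put $T=L^1_p\cap L^2_{p'}\cap L^3_{p''}$. From each of $\lambda^1_p,\lambda^2_{p'},\lambda^3_{p''}$, remove the atoms shadowed in $T$. Let $e$ be the total absolute weight removed. By (F1) and Theorem 2.3(a), $e$ averages at most $3\eta m$ over all triples. After the removal, each weighting has at most one atom above each value of $T$, and the three discrepancies sum to at most $3\delta+2e$.

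Call an atom $a$ of $\lambda^1_p$ **matched** if it survives, and the other two weightings have surviving atoms $b,c$ above $a|_T$ such that $a,b,c$ agree pairwise and their weights have the same sign.

If $a$ survives but is unmatched, the parts of the three discrepancies lying above $a|_T$ sum to at least $|\lambda^1_p(a)|$. There are two cases.

- If $b$ or $c$ is missing, disagrees with $a$, or has the opposite sign, one discrepancy already contributes this much.
- Otherwise $b$ and $c$ disagree. Their discrepancy contributes at least $|\lambda^2_{p'}(b)|$, and that of $a$ and $b$ contributes at least $|\lambda^1_p(a)|-|\lambda^2_{p'}(b)|$.

Hence the unmatched atoms of $\lambda^1_p$, including the removed ones, have total absolute weight at most $3\delta+3e$. This averages less than $12\eta m$. Since $\mathbb E_p\|\lambda^1_p\|_1=m$, some $p$ has an atom $a$ that is matched for all but a $12\eta$ fraction of the pairs $(p',p'')$. Fix this $p$ and $a$.

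**An improving direction.** Let $b_{p'}$ be the earliest atom of $\lambda^2_{p'}$ that agrees with $a$, or an arbitrary value if there is none. Define $c_{p''}$ in the same way.

Whenever $a$ is matched, its partners are exactly $b_{p'}$ and $c_{p''}$. Indeed, every atom that agrees with $a$ lies above $a|_T$, and the partner is the earliest atom above $a|_T$. So (F2) applies and gives a value $z$ of $M$.

At most a $12\eta$ fraction of the $p'$ belong to no matched pair. Thus, for at least 90% of the $p'$, the restriction of $z$ is an atom of $\lambda^2_{p'}$ with the sign of $\lambda^1_p(a)$. The same holds for the third family.

Add to $\mu(z)$ a small amount of that sign, of size $\zeta>0$. This lowers at least $1.8q$ terms of $\Psi$ by $\zeta$ and raises each of the remaining terms, at most $1.2q$ of them, by at most $\zeta$. The new weighting has at most $3K+1$ atoms, which contradicts minimality. ∎

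We record one consequence of Theorem 2.3(b) for use below. For a subview $N$ carrying a weighting $\mu_N$ with at most $K$ atoms, write $\operatorname{err}(N)=\|\mu_N-\mu|_N\|_1$. Suppose that $(T_p)$ is $\eta$-lossless in $N$, and that $T_p\subseteq N'_p$ for subviews $N'_p$ whose weightings have discrepancy at most $\delta$ with $\mu_N$. Applying Theorem 2.3(b) to $\mu_N-\mu|_N$ gives

$$\operatorname{err}(N)\le\frac{\delta+\mathbb E_p\operatorname{err}(N'_p)}{1-2\eta}.\tag{3}$$

#### 4.2.2 Proof of Theorem 4.4

Every new view has dimension at most $(3\kappa+1)r^2+3\kappa\le20\kappa\ell^{2/3}\le\ell^{3/4}$. Each old edge produces a clique on $\ell^{O(1)}$ views. All implied constants in this proof are absolute.

**The frame conditions.** We show that the frame of $M$ is an $\eta$-frame in $\widehat M$, for $\eta=2r^2\xi$. Condition (F1) follows by applying Theorem 2.3(d) along one axis at a time.

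For (F2), call $(p',p'')$ good if $b_{p'}$ and $c_{p''}$ agree. For a proper subspace $E'\subset E$, we have $P_p\subseteq E'$ with probability at most $2\xi$. To see this, apply losslessness to the zero value together with a nonzero value that vanishes on $E'$.

Draw $p'_1,\dots,p'_r,p''_1,\dots,p''_r$ independently. By a union bound and Markov's inequality, the following all hold except with probability at most $4r\xi+12\eta r^2+480\eta r<1$:

- $E$ has bases $(e'_i)$ and $(e''_j)$ with $e'_i\in P_{p'_i}$ and $e''_j\in P_{p''_j}$;
- every pair $(p'_i,p''_j)$ is good;
- at least 95% of the $p''$ are good with every $p'_i$, and at least 95% of the $p'$ are good with every $p''_j$.

Fix such a draw. Define a value $z$ of $\widehat M$ by letting it equal $b_{p'_i}$ on $E\otimes e'_i\otimes E$.

If $p''$ is good with every $p'_i$, then $c_{p''}$ equals $z$ on each $E\otimes e'_i\otimes P_{p''}$, and hence on all of $L^3_{p''}$. This applies in particular to every $p''_j$. If $p'$ is good with every $p''_j$, then $b_{p'}$ equals $z$ on each $E\otimes P_{p'}\otimes e''_j$, and hence on all of $L^2_{p'}$. This proves (F2), and the other orderings are symmetric.

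Now take a $(K,\delta)$-solution of the new system. For each old vertex $M$, Theorem 4.3 gives a weighting $\widehat\mu_M$ on $\widehat M$. We choose it once, from the frame alone, and use it for every edge at $M$.

**Ladders.** We claim that every view in a ladder at $M$ has error at most $\ell^{O(1)}\delta$ relative to $\widehat\mu_M$. Let $d_j$ be the largest error at level $j$, and put $d_{-1}=\delta/\eta$. By Theorem 2.3(c) and (d), the views

$$T_{p'}=(P_p+\langle e_i\rangle)\otimes P_{p'}\otimes E+J_j$$

form an $\eta$-lossless family in $N^1_{p,i,j}$.

If $j=0$, then $T_{p'}\subseteq L^2_{p'}$. If $j>0$, then $J_j\subseteq J_{j-1}+\langle e_{i_1}\otimes e_{i_2}\otimes e_{i_3}\rangle$, where $(i_1,i_2,i_3)$ is the coordinate just switched on. Therefore $T_{p'}\subseteq N^2_{p',i_2,j-1}$.

The same argument applies to $N^2_{p,i,j}$ with the first two axes exchanged. So (3) gives $d_j\le(\delta+d_{j-1})/(1-2\eta)$. The ladder has $O(\ell^2)$ levels and $\eta=\Theta(\ell^{-10/3})$, which proves the claim.

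**Edges.** Let $\{M,M'\}$ be an old edge, and let $J$ belong to the family chosen in $M\cap M'$. The top views of the two ladders of $J$ contain $J$ and are adjacent. So the marginals of $\widehat\mu_M$ and $\widehat\mu_{M'}$ on $J$ differ by at most $\ell^{O(1)}\delta$.

The difference of their marginals on $M\cap M'$ has at most $6K$ atoms. By Theorem 2.3(b), its norm is also at most $\ell^{O(1)}\delta$.

**Clauses.** Let $c$ be visible in $M$, and let $\mu^c$ be the part of $\widehat\mu_M$ on values violating $c$. A top view $N=N^1_{p,1,u}$ of the ladder of $J(c)$ contains $J(c)$. So $\mu_N$ vanishes on values violating $c$, and $\|\mu^c|_N\|_1\le\operatorname{err}(N)$. This view also contains $L^1_p$. Averaging over $p$ and using Theorem 2.3(b) gives $\|\mu^c\|_1\le\ell^{O(1)}\delta$.

Finally, give $M$ the weighting $\widehat\mu_M|_M$ with its invalid atoms deleted. The deletion has norm at most $\ell^{O(1)}\delta$, since at most $(2\ell)^3$ clauses are visible. Before the deletion, the mass is within $\delta+\delta/\eta$ of 1. This gives a $(3K,\ell^{O(1)}\delta)$-solution of $\Gamma$. ∎

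#### 4.2.3 Proof of Theorem 4.5

The hypothesis gives $(1+1/s)\kappa\le\ell-\ell/s$. Also $\log q=O(s\log\ell)\le\ell/(7s)$, since $\nu$ is large. The subviews supplied by Theorem 2.2 for a wide $M$ therefore have dimension at most

$$\ell-\ell/s+4w+\log q\le\ell-2w<\dim M-w .$$

So they can be enlarged as required, and enlarging preserves losslessness. The new width is at most $\ell-w+3\le(1-\frac1{8s})\ell$, and the size grows by a factor $\ell^{O(s)}$.

By the triangle inequality, subdividing the edges costs a loss of at most $2\ell$. It remains to simulate the subdivided system.

**Subviews of small codimension.** Let $M$ be wide, and let $N\subseteq M$ have codimension $d\le2w$. We claim that

$$(N\cap L_p)\text{ is }\xi\text{-lossless in }N,\qquad \Pr_p[N+L_p\ne M]\le2\xi.\tag{4}$$

Let $Z$ be a set of at most $2^\kappa$ values of $N$, and let $n_p$ be its number of restrictions to $N\cap L_p$. It has $2^d|Z|\le2^{\kappa+2w}$ extensions to $M$. These have at most $n_p2^{\dim(N+L_p)-\dim N}$ restrictions to $L_p$. Losslessness up to $2^{\kappa+2w}$ gives

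$$\mathbb E_p\big[n_p\,2^{\dim(N+L_p)-\dim M}\big]\ge(1-\xi)|Z|.$$

This proves the first part of (4). Taking $|Z|=1$ proves the second.

**The frame conditions.** We show that three copies of $(L_p)$ form an $\eta$-frame in $M$, for $\eta=2\xi$. Condition (F1) follows from (4) applied to $M$, to $L_p$, and to $L_p\cap L_{p'}$.

For (F2), let $W_p$ be the space of values of $M$ that vanish on $L_p$. A value of $L_p$ is a coset of $W_p$, and two values agree exactly when their cosets meet. Apply the second part of (4) to $L_p$ and to $L_p\cap L_{p'}$. It shows that, for fixed $p$, the sum $W_p+W_{p'}+W_{p''}$ is direct for all but a $2\eta$ fraction of the pairs $(p',p'')$.

Suppose that the sum is direct and that $a,b_{p'},c_{p''}$ meet pairwise. Choose one point in each pairwise intersection. The three cyclic differences of these points sum to zero and lie one in each subspace, so they all vanish. Hence $a\cap b_{p'}$ and $a\cap c_{p''}$ are the same single point.

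This happens for all but a $14\eta$ fraction of the pairs. Fixing a suitable $p'$ gives a point $z$ with $a\cap c_{p''}=\{z\}$ for all but a $14\eta$ fraction of the $p''$. It follows that $a\cap b_{p'}=\{z\}$ for all but a $28\eta$ fraction of the $p'$. This proves (F2).

**Lifting a solution.** Take a $(K,\delta)$-solution of the new system. Vertices that are not wide keep their weightings. For each wide $M$, take $\widehat\mu_M$ from Theorem 4.3. Its mass is $1+O(\delta)$.

Consider an edge $\{M,I\}$ with $I\subseteq M$ and $M$ wide. Every $N\in\mathcal N(M)\cup\mathcal N(I)$ has codimension at most $w+1\le2w$ in $M$ and is adjacent to all the $L_p$. By (3) and (4),

$$\|\mu_N-\widehat\mu_M|_N\|_1=O(\delta).\tag{5}$$

If $I$ is not wide, this is the required edge bound. If $I$ is wide, then $\widehat\mu_M|_I-\widehat\mu_I$ has at most $6K$ atoms, and its marginals on the frame of $I$ have average norm $O(\delta)$. Theorem 2.3(b) bounds its norm by $O(\delta)$. Edges with no wide endpoint are unchanged.

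The set $\mathcal N(M)$ is a clique for every wide $M$, so (5) always applies to $N=L_p+J(c)$. As in Section 4.2.2, the part of $\widehat\mu_M$ violating a visible clause $c$ therefore has norm $O(\delta)$. Deleting all invalid atoms gives a $(3K,O(\ell^3)\delta)$-solution of the subdivided system. ∎

## 5 Discussion

The example in [1] suggests that leverage sampling wastes features because it responds to their norms. Theorem 4.1 shows that the waste can be enormous: $k$ features may suffice where about $n^{1-\gamma}$ are used. It also shows that, unless $\mathrm{NP}\subseteq\mathrm{BPP}$, no efficient method avoids this in the worst case, even when all the norms are nearly equal.

The authors of [1] ask for a statistical guarantee. Under the same complexity assumption, a guarantee that competes with the best subset must restrict the distribution of the features. If features are drawn uniformly from the columns of our matrix, the population principal subspace is the span of $U$, and $O(n\log n)$ draws contain every column with high probability. A distribution-free guarantee for that subspace would therefore solve the hard instances.

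Theorem 4.2 applies in particular to integer vectors $x$. The integer solutions of $Ax=0$, $\sum_ix_i=g$ thus give hardness within $p^{1/2-\varepsilon}$ for the closest vector problem in dimension $p$. This is just below the factor of order $\sqrt p$ at which that problem is known to lie in coNP [18]. In view of the work recalled in Section 2.4, we claim no priority for this consequence.

Two questions remain. Our hard instances force $D(S)^2\ge k^{1-\varepsilon}/2$, while the largest possible value is $k$, and we do not know whether $(1-o(1))k$ can be forced with the same budget. They also contain many nearly collinear features, so they leave open how far leverage sampling can be improved upon for well-conditioned data.
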